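# A Finite-Sample Bernstein–von Mises Theorem for Age Reconciliation with Broad, Overlapping Age Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Mortality studies often combine $N$ deaths of known age with $N'$ deaths reported in age groups that differ between sources. We study the posterior under a Dirichlet or Dirichlet process prior of total mass $M$. We assume that ages are independent with a common distribution, and that each source uses a fixed partition of the age range into intervals of probability at least $\eta$. The partitions are otherwise arbitrary, as are their number and the ratio $N'/N$.

We prove that, with high probability, the posterior of the probability of every age interval is within Wasserstein distance $C_\eta\{M+\log^5(N+N')\}/N$ of a normal law. Its variance is the information bound, which is an effective resistance in a network built from the age groups. The order $1/N$ cannot be improved. For age tables with cell probabilities at least $\eta$ and prior weights at least $1/N$, we obtain the Kullback–Leibler risk and a condition under which overlapping data reduce it. For fixed $\eta$ and bounded $M$, credible intervals are asymptotically valid up to $N'\approx N^2$ for arbitrary group boundaries, and up to $N'\approx N^3$ for evenly spread boundaries, apart from logarithmic factors. Neither exponent can be increased over this class of priors, which includes the Bayesian bootstrap.

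## 1 Introduction

Estimates of child mortality by age and cause are assembled from sources of unequal detail. A small registration sample may record the age at each death, while much larger sources report only broad age groups with incompatible boundaries. An analyst who pools them needs to know how much precision has been gained, and whether the resulting credible intervals can be trusted.

Fan, Liu, Perin and McCormick (2023) pool such data with a Dirichlet prior. For one partition into disjoint groups, they give conditions under which the grouped counts lower the Kullback–Leibler (KL) risk; see also Hamura (2022). For overlapping groups they give a Gibbs sampler and simulations, but no risk theory. Classical asymptotics apply when the finest age classes are fixed. However, each new boundary splits a class, so with many sources there can be far more classes than fully classified deaths.

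The posterior for censored categories was studied by Dickey, Jiang and Kadane (1987), and its Dirichlet process version by Doss (1994). Kim and Lee (2004) prove posterior normality under right censoring. Under interval censoring, Ghosal, Ghosh and van der Vaart (2000) and Ghosal and van der Vaart (2007) obtain the contraction rate $(\log n/n)^{1/3}$ in an averaged metric, which does not determine coverage. Huang (1999) proves normality of the nonparametric maximum likelihood estimator when exact observations form a nonvanishing share of the sample. Cui, Hannig and Kosorok (2021) prove normality of a fiducial distribution when all censoring intervals have length $o(n^{-2})$. We know of no published normal approximation that allows both arbitrary boundaries and a vanishing share of exact ages.

Assuming a common age distribution and groups of probability at least $\eta$, we obtain three results.

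- The posterior is normal up to an error of order $\{M+\log^5(N+N')\}/N$, with a constant depending only on $\eta$ (Theorem 5).
- When the standard error is large compared with this error, credible intervals have nearly nominal coverage and the posterior mean is locally asymptotically minimax. We also prove a KL improvement for overlapping groups, away from the boundary of the simplex (Theorem 6).
- We determine, up to logarithms, how many grouped deaths can accompany $N$ exact ages before coverage can fail (Theorem 8).

The proof borrows three ideas. The first is the exact influence-function identity of van der Laan (1995) for models that are linear in the unknown distribution. The second is posterior integration by parts, used for semiparametric Bernstein–von Mises theorems by Rosa (2026). The third is the correspondence between variances and resistances, familiar from block designs (Tjur, 1991). The main new step is a decomposition of the efficient direction that controls the remainder terms uniformly over the boundaries.

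## 2 Method

### 2.1 Problem Statement

Ages at death are independent with a continuous, strictly increasing distribution function $F_0$. We measure age on the scale of $F_0$, so that $F_0$ is uniform on $(0,1]$. This loses no generality, because the procedure is equivariant under increasing changes of scale. Age intervals have the form $A=(a,b]$. We write $|A|=b-a$, and $w(A)=w(b)-w(a)$ for a function $w$. We also write $F(f)=\int f\,dF$ and $F(f\mid A)=F(f1_A)/F(A)$.

We observe exact ages $X_1,\dots,X_N$, where $N\ge3$. For each of $N'$ further deaths there is a fixed partition $\mathcal P_i$ of $(0,1]$ into intervals, called *groups*, and we observe the group $A_i\in\mathcal P_i$ containing the age. Deaths from the same source share a partition. Our only assumption on the partitions is

$$|A|\ge\eta>0\quad\text{for every group }A. \tag{1}$$

The symbol $\sum_{i,A}$ runs over $i\le N'$ and $A\in\mathcal P_i$. The measure $\kappa$ counts the interior boundaries of all the $\mathcal P_i$, with multiplicity. Its total mass is at most $N'/\eta$.

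The prior is the Dirichlet process $\mathrm{DP}(\alpha)$, where $\alpha$ is any finite measure of mass $M$. With $\beta=\alpha+\sum_j\delta_{X_j}$, the posterior is

$$\Pi(dF)\propto\prod_{i=1}^{N'}F(A_i)\;\mathrm{DP}(\beta)(dF).$$

We allow $\alpha=0$, the Bayesian bootstrap. If the normalizing constant vanishes, we set $\Pi=\mathrm{DP}(\beta)$. Posterior and sampling expectations are denoted by $E_\Pi$ and $\mathbb E$, and $\hat F=E_\Pi F$.

This includes the finite Dirichlet-multinomial model. Represent its $j$th age class by an interval of length $\theta_j$ and give that interval prior mass $\alpha_j$. The posterior of $\boldsymbol\theta$ then depends on the $X_j$ only through their class counts.

Throughout,

$$\Lambda=\log(N+N'),\qquad \varepsilon=\frac{M+\Lambda^5}{N}.$$

The positive constants $c,C$ depend only on $\eta$ unless stated otherwise. Our targets are $F(f)$ for $f\in\mathcal F$, the set of finite sums $\sum_l a_l1_{B_l}$ with intervals $B_l$ and $\sum_l|a_l|\le1$.

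### 2.2 The Information Network

For absolutely continuous $V$ with $V(0)=V(1)=0$, put

$$\mathcal E(V)=N\int_0^1V'(x)^2dx+\sum_{i,A}\frac{V(A)^2}{|A|},\qquad \sigma^2(f)=\sup_{V\ne0}\frac{(\int f\,dV)^2}{\mathcal E(V)}. \tag{2}$$

Think of the age axis as a wire with resistance $1/N$ per unit length and both ends grounded. Each group $A$ adds a resistor of resistance $|A|$ between its endpoints. Then $\sigma^2(B):=\sigma^2(1_B)$ is the effective resistance between the endpoints of $B$.

We need the same construction at any distribution $F$ that gives every group positive probability. The *efficient direction* $v=v_{F,f}$ solves

$$\mathcal L_Fv:=Nv+\sum_{i,A}1_A\,F(v\mid A)=f-F(f). \tag{3}$$

On $L^2(F)$, the operator $\mathcal L_F-N$ is a sum of $N'$ orthogonal projections. So the solution exists, and (3) then defines it at every point. Integrating (3) gives $F(v)=0$. Set

$$\sigma_F^2(f)=F(fv)=NF(v^2)+\sum_{i,A}F(A)F(v\mid A)^2,$$

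so that $\sigma_{F_0}=\sigma$. Cauchy–Schwarz gives Thomson's principle,

$$\sigma_F^2(f)=\min\Big\{\frac{F(f_0^2)}N+\sum_{i=1}^{N'}F(f_i^2)\Big\}. \tag{4}$$

The minimum is over decompositions $f=\text{const}+f_0+\sum_{i\ge1}f_i$ with $f_i$ constant on the groups of $\mathcal P_i$. It is attained by the decomposition (3). Also,

$$\frac{\operatorname{Var}_F f}{N+N'}\le\sigma_F^2(f)\le\frac{\operatorname{Var}_Ff}{N}. \tag{5}$$

The normal approximation is centered at

$$F^*(f)=F_0(f)+\sum_{j=1}^Nv_0(X_j)+\sum_{i=1}^{N'}F_0(v_0\mid A_i),\qquad v_0=v_{F_0,f}. \tag{6}$$

The random summands are independent and centered, with total variance $\sigma^2(f)$.

### 2.3 The Posterior with Overlapping Partial Classifications

Given $f\in\mathcal F$, divide $(0,1]$ into *classes* at all group boundaries, at the points $j/N$, and at the endpoints of the intervals defining $f$. The likelihood and $F(f)$ depend only on the class probabilities. We may therefore replace $F$ by the *histogram* that has the same class probabilities and constant density on each class. The lemmas below apply to every element of $\mathcal F$ whose intervals are unions of classes.

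A *transfer* is a function $\tau=1_J/F(J)-1_{J'}/F(J')$, where the interval $J$ lies to the left of the interval $J'$. Writing $S$ for the closed convex hull of $J\cup J'$, define its *cost* by

$$D(\tau)=\frac N{F(J)}+\frac N{F(J')}+\kappa(S).$$

**Lemma 1.** *Let $F$ be a histogram with positive density, $t$ a class endpoint, $v$ the efficient direction for $1_{(0,t]}$, and $V(x)=\int_0^xv\,dF$.*

*(i) We have $V\ge0$ and $|v|\le1/N$.*

*(ii) Suppose $F(A)\ge\eta/2$ for all groups. Then $\int V\,d\kappa\le C$, and the total variation satisfies $\operatorname{TV}(v)\le C/N$. Moreover, $v$ is a finite sum $\sum_ls_l\tau_l$ of transfers, with $s_l>0$ and $\sum_ls_lD(\tau_l)\le C\Lambda$.*

Next we integrate by parts along the efficient direction at the random $F$. Put $e_{iA}=1\{A_i=A\}-F^*(A)$. For $v=v_{F,f}$, define

$$R_F=\sum_{i,A}e_{iA}\{F(v\mid A)-F_0(v\mid A)\},\qquad b_F=-\sum_{i,A}\frac1{F(A)}\int_A\{v-F(v\mid A)\}\,\mathcal L_F^{-1}1_A\,dF.$$

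**Lemma 2.** *Suppose $\beta(A)>0$ for all groups. Let $Y=F(f)-F^*(f)$ and $r=R_F+b_F+\alpha(v)$. For every continuously differentiable $\psi$,*

$$E_\Pi[Y\psi(Y)]=E_\Pi[\sigma_F^2(f)\psi'(Y)]+E_\Pi[r\psi(Y)].$$

If $r$ were zero and $\sigma_F$ constant, this identity would characterize a normal law. To bound the departures, write $u=F-F_0$ and $U=\sup|u|$. Call $F$ *$h$-regular* if

$$|u(I)|\le\tfrac14\sqrt{h\max(|I|,h)}\quad\text{for all intervals }I.$$

**Lemma 3.** *There is an event of probability at least $1-(N+N')^{-6}$, not depending on $f$, on which the following holds. If a histogram $F$ is $h$-regular, $\Lambda/N\le h\le1$, and $U\le\eta/4$, then*

$$|b_F|\le\frac{C\Lambda}N,\qquad|\sigma_F(f)-\sigma(f)|\le C\sqrt{\frac hN},\qquad|R_F|\le C\Big(\Lambda^{5/2}\sqrt{\frac hN}+U^2\Big).$$

**Lemma 4.** *For each $\delta>0$ there is $c=c(\eta,\delta)>0$ such that, if $M+\Lambda\le cN$, then $\Pi(U>\delta)\le e^{-cN}$ with probability at least $1-(N+N')^{-6}$.*

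These estimates improve one another until the posterior is regular at scale $\varepsilon$. Write $W_1$ for the Wasserstein distance of order one.

**Theorem 5.** *Assume (1). With probability at least $1-(N+N')^{-5}$, simultaneously for all $f\in\mathcal F$,*

$$W_1\Big(\text{posterior law of }F(f),\ \mathcal N\big(F^*(f),\sigma^2(f)\big)\Big)\le C\,\frac{M+\log^5(N+N')}{N}.$$

### 2.4 Decision-theoretic Consequences

**Theorem 6.** *Assume (1) and $\varepsilon\le c$, for a sufficiently small $c$. Let $B$ be an age interval with $0<|B|<1$.*

*(i) The root mean squared error of $\hat F(B)$ is within $C\varepsilon$ of $\sigma(B)$. The equal-tailed credible interval of level $\gamma$ for $F(B)$ has coverage within $C\sqrt{\varepsilon/\sigma(B)}$ of $\gamma$.*

*(ii) Suppose $\eta$ is fixed, $\sigma(B)/\varepsilon\to\infty$, $a\to0$, and $aN\sigma(B)\to\infty$. Over $\{F:|dF/dF_0-1|\le a\}$, both the minimax mean squared error for $F(B)$ and the maximal mean squared error of $\hat F(B)$ equal $\{1+o(1)\}\sigma^2(B)$.*

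*(iii) Let $B_1,\dots,B_k$, $k\ge2$, be a partition into intervals with $\theta_j=|B_j|\ge\eta$ and $\alpha(B_j)\ge1/N$. Put $\hat\theta_j=\hat F(B_j)$ and $L(\hat{\boldsymbol\theta},\boldsymbol\theta)=\sum_j\theta_j\log(\theta_j/\hat\theta_j)$. Then*

$$\bigg|\sqrt{2\,\mathbb EL(\hat{\boldsymbol\theta},\boldsymbol\theta)}-\Big(\sum_j\frac{\sigma^2(B_j)}{\theta_j}\Big)^{1/2}\bigg|\le C\varepsilon.$$

*Let $\tilde{\boldsymbol\theta}$ be the Bayes estimator based on the exact ages alone. If every $\mathcal P_i$ has at least two groups and*

$$\frac{N'}{N+N'}\ge C\,\frac{M+\Lambda^5}{\sqrt N},$$

*then $\mathbb EL(\hat{\boldsymbol\theta},\boldsymbol\theta)<\mathbb EL(\tilde{\boldsymbol\theta},\boldsymbol\theta)$.*

By (2), adding a source can only lower $\sigma$. Part (i) therefore shows that no source can raise the root mean squared error by more than $C\varepsilon$, however its groups cross those already in use.

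## 3 Examples

### 3.1 Precision at a Given Age

The order of $\sigma$ can be read from the number of nearby boundaries. For $0<t<1$, define

$$\ell(t)=\sup\{s\le\min(t,1-t):\ s\,\kappa([t-s,t+s])\le N\}.$$

**Lemma 7.** *Under (1), $c\,\ell(t)/N\le\sigma^2((0,t])\le C\,\ell(t)/N$.*

Consider the *evenly spread design*, in which $\mathcal P_i$ has the single boundary $1/4+i/(2N')$. If $N'\ge N$ and $t\in[1/4,3/4]$, then $\ell(t)\asymp\sqrt{N/N'}$, and so

$$\sigma^2((0,t])\asymp(NN')^{-1/2}. \tag{7}$$

Whenever $\sigma$ is large compared with $\varepsilon$, the effective sample size is thus of the order of the geometric mean of $N$ and $N'$.

### 3.2 How Many Exact Ages Are Needed

**Theorem 8.** *Let $N\to\infty$ with $M$ bounded and $\eta$ fixed. Consider equal-tailed credible intervals of a fixed level $\gamma\in(0,1)$.*

*(i) If $N'=o(N^2/\log^{10}N)$, coverage tends to $\gamma$ for every fixed interval $B$ with $0<|B|<1$, uniformly over designs satisfying (1).*

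*(ii) Suppose $N'/N^2\to\infty$ and $\alpha$ is fixed with bounded density. There are designs with $\eta=1/4$ for which the coverage of $F_0(1/2)$ tends to zero. There are also such designs for which the distance in Theorem 5 exceeds $c/N$ with probability bounded away from zero.*

*(iii) In the evenly spread design, if $N\le N'=o(N^3/\log^{20}N)$, the coverage of $F_0(t)$ tends to $\gamma$ uniformly over $t\in[1/4,3/4]$.*

*(iv) In the evenly spread design, if $\alpha=0$ and $N'/N^3\to\infty$, the coverage averaged over $t\in[1/4,3/4]$ tends to zero.*

Both failures have the same cause. The posterior puts little or no mass between consecutive exact ages, which produces an error that its credible intervals do not reflect.

## 4 Discussion

The results separate the roles of the two kinds of data. The group boundaries and both sample sizes determine the attainable standard error $\sigma$. The exact ages determine the scale, about $1/N$, down to which the posterior is guaranteed to behave normally. For a prior of bounded mass, grouped data can therefore raise the effective sample size from $N$ to nearly $N^2$ while credible intervals remain valid.

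The scope has several limits.

- Condition (1) excludes groups of very small probability. We do not know whether it can be removed.
- The improvement in Theorem 6(iii) holds away from the boundary of the simplex, so it is not dominance over the whole parameter space.
- The constants and logarithmic powers have not been optimized. They do not give numerical guarantees at survey sample sizes.
- All sources must share one age distribution, and each must use a partition that does not depend on the age being reported. The overlapping simulations of Fan et al. (2023) use sets that intersect within a single source, and so fall outside this model.

Allowing narrow groups, or age distributions that drift between sources, would be the most useful next steps.

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

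Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Cui, Y., Hannig, J. and Kosorok, M. (2021). A unified nonparametric fiducial approach to interval-censored data. arXiv:2111.14061.

Dickey, J. M., Jiang, J.-M. and Kadane, J. B. (1987). Bayesian methods for censored categorical data. *J. Amer. Statist. Assoc.* 82.

Doss, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *Ann. Statist.* 22.

Fan, S., Liu, L., Perin, J. and McCormick, T. H. (2023). Bayesian age category reconciliation for age- and cause-specific under-five mortality estimates. arXiv:2302.11058.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.

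Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hamura, Y. (2022). Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations. arXiv:2205.03851.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica* 9.

Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* 32.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Tjur, T. (1991). Block designs and electrical networks. *Ann. Statist.* 19.

van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli* 1.

## Supplementary Material

### S.1 Proof of Lemma 1

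Let $w$ be continuous and of bounded variation, with $w(0)=w(1)=0$. Integrating (3) against $dw$ gives

$$N\int v\,dw+\sum_{i,A}\frac{V(A)w(A)}{F(A)}=w(t). \tag{S1}$$

**Part (i).** The function $v$ is constant on classes. If $w$ is a nondecreasing function of $V$, every class and every group contributes a nonnegative amount to the left side of (S1).

Take $w=\min(V,0)$. The right side is nonpositive, so all contributions vanish. Then $w$ has zero increment on each class, and hence $V\ge0$.

Now suppose $V$ takes the values $s<s'$ at the two ends of a class. Take $w=(\min(V,s')-s)_+$. This class contributes $N|v|(s'-s)$, while the right side is at most $s'-s$. Hence $|v|\le1/N$.

**Part (ii), the two bounds.** Take $w=F(1-F)$. Then $\int v\,dw=2\int V\,dF\ge0$. Summation by parts shows that $\mathcal P_i$ contributes

$$\sum_xV(x)\{F(A_x^-)+F(A_x^+)\}\ge\eta\sum_xV(x),$$

where $x$ runs over its interior boundaries and $A_x^\pm$ are the adjacent groups. Thus $\int V\,d\kappa\le1/(4\eta)$, and consequently

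$$\sum_{i,A}|V(A)|\le C. \tag{S2}$$

By (3), $N\operatorname{TV}(v)\le1+2\sum_{i,A}|V(A)|/F(A)\le C$.

**Part (ii), the decomposition.** In the coordinate $F(x)$, the function $V$ is nonnegative and piecewise linear, with slope $v$. Suppose it has a concave kink at $y$. Let $a<y<b$ be the nearest points that are convex kinks or endpoints of $[0,1]$. Let $T$ be the tent, in this coordinate, with support $[a,b]$ and height one at $y$.

Subtract the largest multiple of $T$ that reverses the sign of no interior kink. The remainder is concave on $[a,b]$ and unchanged elsewhere, so it is still nonnegative. It also has fewer kinks. Repeat until no concave kink remains. What is left is convex, nonnegative and zero at both ends, hence zero.

We obtain $V=\sum_la_lT_l$ with $a_l>0$. If $I_l,I_l'$ are the two sides of $T_l$, adding up the concave kinks gives

$$\sum_la_l\{1/F(I_l)+1/F(I_l')\}\le\operatorname{TV}(v).$$

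Now slice a tent $T$, with sides $I,I'$, at the heights $2^{-m}$ for $1\le m\le K=\lceil\log_2(N+N')\rceil$. The derivative of each slice with respect to $F$ is its height times a transfer. For the slice between $2^{-m}$ and $2^{1-m}$, height times cost equals

$$N/F(I)+N/F(I')+2^{-m}\kappa\{T\ge2^{-m}\}.$$

For the bottom slice, the last term is replaced by at most $2^{-K}N'/\eta\le C$. The sum over slices is therefore at most

$$C\Lambda\{N/F(I)+N/F(I')\}+2\int T\,d\kappa.$$

Summing over tents gives $C\Lambda N\operatorname{TV}(v)+2\int V\,d\kappa\le C\Lambda$. ∎

**Remark.** By linearity, $|v_{F,f}|\le2/N$ for $f\in\mathcal F$, and $\operatorname{TV}(v_{F,f})\le C/N$ under the hypothesis of (ii). The quantities $v_{F,f}$, $\sigma_F$, $b_F$ and $R_F$ are continuous in the class probabilities as long as all groups have positive probability. Bounds on them thus extend to histograms with empty classes, by considering $(1-s)F+sF_0$ and letting $s\downarrow0$.

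### S.2 Proof of Lemma 2

Apply (6) to $f=\mathcal L_{F_0}w$, for bounded $w$. This gives

$$NF^*(w)+\sum_{i,A}F^*(A)F_0(w\mid A)=\sum_jw(X_j)+\sum_iF_0(w\mid A_i).$$

Hence $F^*$ is the signed measure, of total mass one, given by

$$N\,dF^*=\sum_j\delta_{X_j}+g\,dx,\qquad g=\sum_{i,A}e_{iA}\frac{1_A}{|A|}. \tag{S3}$$

Integrating (3) against $F^*$ and using (S3), we obtain

$$\sum_jv(X_j)+\sum_iF(v\mid A_i)=-Y+R_F. \tag{S4}$$

Index the classes of positive $\beta$-mass by $l$, and write their probabilities as $p_l=e^{y_l}/\sum_me^{y_m}$. By the gamma representation of the Dirichlet law, the posterior is induced by the density

$$\pi(y)\propto\exp\Big\{\sum_l(\beta_ly_l-e^{y_l})\Big\}\prod_iF(A_i).$$

Let $\partial_l=\partial/\partial y_l$. For a fixed function $w$ that is constant on classes,

$$\partial_lF(w\mid A)=1\{l\subset A\}\,\frac{p_l\{w_l-F(w\mid A)\}}{F(A)}.$$

Since $F(v)=0$, we have

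$$\sum_lv_l\partial_lY=\sigma_F^2(f),\qquad\sum_lv_l\partial_l\log\pi=\beta(v)+\sum_iF(v\mid A_i).$$

Differentiating (3) gives

$$\partial_lv=-\sum_{i,A\supset l}\frac{p_l\{v_l-F(v\mid A)\}}{F(A)}\,\mathcal L_F^{-1}1_A-\frac{p_l\{f_l-F(f)\}}{N+N'}.$$

Evaluate this on class $l$ and sum over $l$. The last terms cancel, leaving $\sum_l\partial_lv_l=b_F$.

By the Remark, $|v|\le2/N$ and $|\mathcal L_F^{-1}1_A|\le3/N$. So $v$ and its derivatives are bounded, and $|b_F|\le CN'/N^2$. We may therefore integrate by parts:

$$\int\sum_l\partial_l\{\psi(Y)v_l\pi\}\,dy=0.$$

Expanding this and using (S4) proves the lemma. ∎

### S.3 Proof of Lemma 3

**Step 1: the event.** Write $u^*=F^*-F_0$ and $\xi_{iA}=1\{A_i=A\}-|A|$, so that $e_{iA}=\xi_{iA}-u^*(A)$. For an open interval $S\subset(0,1)$, define

$$g_S=\sum_{i,\,A=(a,b]}\xi_{iA}\frac{1_S(b)-1_S(a)}{|A|^2}1_A.$$

Let $\kappa_S$ count all boundaries of those $\mathcal P_i$ that have a boundary in $S$. Its mass is at most $\kappa(S)/\eta$. Write $\operatorname{osc}_I$ for oscillation on $I$. We claim that, with probability at least $1-(N+N')^{-6}$, for all $I$ and $S$,

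$$|u^*(I)|+\frac1N\Big|\int_Ig\,dx\Big|\le C\Big(\sqrt{\frac{\Lambda|I|}N}+\frac\Lambda N\Big), \tag{S5}$$

$$\operatorname{osc}_Ig\le C\Big(\sqrt{\Lambda\kappa(I)}+\frac{\Lambda\kappa(I)}N\Big), \tag{S6}$$

$$\sup|g_S|\le C\sqrt{\Lambda\kappa(S)},\qquad\operatorname{osc}_Ig_S\le C\sqrt{\Lambda\kappa_S(I)}. \tag{S7}$$

For (S5), the summands of $u^*(I)$ are bounded by $2/N$ and have total variance at most $|I|/N$. The same holds for the centered empirical measure of the $X_j$. Apply Bernstein's inequality to both, for all intervals with endpoints on a grid of mesh $(N+N')^{-5}$, and use (S3) for $\int_Ig\,dx$. The bounds extend to all intervals because the empirical measure is nonnegative and $|g|\le C(N+N')^2$.

For (S6), write $g(y)-g(x)=\sum_{i,A}a_{iA}e_{iA}$ for $x<y$. At most $m=\kappa([x,y))$ indices $i$ contribute, each through two coefficients bounded by $1/\eta$. Hoeffding's inequality bounds $\sum a_{iA}\xi_{iA}$ by $C\sqrt{\Lambda m}$. The other part is $u^*(w)$ with $w=\sum a_{iA}1_A$. Its variance is at most $Cm$ by (4), and its summands are bounded by $Cm/N$. Bernstein's inequality gives the stated bound.

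Finally, (S7) follows from Hoeffding's inequality applied to the independent indices $i$. Each union bound above involves at most $e^{C\Lambda}$ distinct random variables, which proves the claim.

From now on we work on this event. By the Remark, we may assume that $F$ has positive density. For $b_F$ and $R_F$ we may also assume $f=1_{(0,t]}$, by linearity. The hypotheses give $F(A)\ge\eta/2$ and $U\le\sqrt h$. They also give $3/4\le F(I)/|I|\le5/4$ if $|I|\ge h$, and $F(I)\le5h/4$ otherwise.

**Step 2: the bound on $b_F$.** On $L^2(F)$, put $\mathcal I=\mathcal L_F-N$ and $\mathcal T=\mathcal L_F^{-1}\mathcal I$. These operators have finite rank, $0\le\mathcal T\le1$, and $\mathcal T\le\mathcal I/N$. Regarding $v$ as a multiplication operator,

$$b_F=-\operatorname{tr}(v\mathcal T)+\sum_{i,A}F(v\mid A)\frac{\langle1_A,\mathcal L_F^{-1}1_A\rangle}{F(A)}.$$

Each fraction lies in $[0,1/N]$, so the sum is $O(1/N)$ by (S2).

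For an interval $J$, multiplication by $1_J$ is the sum of a rank-one projection and the projection $P_J$ onto mean-zero functions supported in $J$. We have $P_J1_A=0$ unless $A$ has an endpoint inside $J$, and always $\|P_J1_A\|^2\le F(J)$. Hence

$$0\le\operatorname{tr}(1_J\mathcal T)\le1+\frac1N\sum_{i,A}\frac{\|P_J1_A\|^2}{F(A)}\le1+\frac{CF(J)\kappa(J)}N.$$

Every transfer therefore satisfies $|\operatorname{tr}(\tau\mathcal T)|\le CD(\tau)/N$. Lemma 1 gives $|b_F|\le C\Lambda/N$.

**Step 3: the bound on $\sigma_F$.** Let $G,G'$ be $F,F_0$ in either order, and let $v=v_{G,f}$. Using the optimal decomposition for $G$ in (4) for $G'$ gives

$$\sigma_{G'}^2-\sigma_G^2\le N\Big|\int v^2du\Big|+\sum_{i,A}|u(A)|\,G(v\mid A)^2.$$

The sum is at most $CU\sigma_G^2\le C\sigma_G\sqrt{h/N}$, by (5).

The set $\{|v|>s\}$ is a union of $m(s)$ intervals. The bounds on $\sup|v|$ and $\operatorname{TV}(v)$ give $\int_0^\infty s\,m(s)\,ds\le C/N^2$. Regularity and Cauchy–Schwarz give

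$$\big|u\{|v|>s\}\big|\le\sqrt{h\,m(s)\,G\{|v|>s\}}+h\,m(s).$$

Multiply by $2Ns$, integrate in $s$, and apply Cauchy–Schwarz with $G(v^2)\le\sigma_G^2/N$. This yields

$$N\Big|\int v^2du\Big|\le C\sigma_G\sqrt{h/N}+Ch/N.$$

So $\sigma_{G'}\le\sigma_G+C\sqrt{h/N}$ in both orders.

**Step 4: a chaining inequality.** Suppose $|J|\ge h$, and $\operatorname{osc}_Iw\le\sqrt{\nu(I)}$ for all intervals $I\subset J$, where $\nu$ is a measure. Then

$$\Big|\int_Jw\,du\Big|\le C\sqrt{h|J|}\,\Big(\sup_J|w|+\Lambda\sqrt{\nu(J)}\Big). \tag{S8}$$

To prove this, bisect $J$ repeatedly until the pieces have length in $[h,2h)$. There are at most $C\Lambda$ levels. At each level, approximate $w$ by its value at the right end of each piece.

The coarsest approximation contributes at most $\sqrt{h|J|}\sup_J|w|$. Each difference of successive approximations contributes at most

$$\sum_I\sqrt{\nu(I)\,h|I|}\le\sqrt{h|J|\nu(J)}.$$

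The final approximation error obeys the same bound up to a constant, because the variation of $u$ on a finest piece is at most $F(I)+|I|\le C\sqrt{h|I|}$.

**Step 5: the bound on $R_F$.** Return to $v=v_{F,f}$. We have

$$F(v\mid A)-F_0(v\mid A)=\frac1{|A|}\int_Av\,du-\frac{u(A)V(A)}{|A|F(A)}.$$

Thus $R_F=R_1(v)-R_2(v)+R_3$, where

$$R_1(v)=\int vg\,du,\qquad R_2(v)=\sum_{i,A}\xi_{iA}\frac{u(A)V(A)}{|A|^2}.$$

The term $R_3$ comes from replacing $e_{iA}$ by $\xi_{iA}$ and $F(A)$ by $|A|$. By (S2) and (S5),

$$|R_3|\le C(U\sup|u^*|+U^2)\le C\big(\sqrt{\Lambda h/N}+U^2\big).$$

Both $R_1$ and $R_2$ are linear in $v$. By Lemma 1, it suffices to show that a transfer $\tau$ of cost $D$ satisfies

$$|R_1(\tau)|+|R_2(\tau)|\le C\Lambda^{3/2}\sqrt{h/N}\,D. \tag{S9}$$

Let $T(x)=\int_0^x\tau\,dF$. Its level sets $\{T>s\}$, $0<s<1$, are open intervals of $\kappa$-mass at most $D$, and

$$R_2(\tau)=\int_0^1\!\!\int g_{\{T>s\}}\,du\,ds.$$

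By (S7), and (S8) on $(0,1]$, we get $|R_2(\tau)|\le C\Lambda^{3/2}\sqrt{hD}$. This suffices because $D\ge N$. For $R_1$ there are two cases.

*Case 1: $D\ge N/(2h)$.* Write

$$R_1(\tau)=F(g\mid J)-F(g\mid J')-\frac{\int_Jg\,dx}{F(J)}+\frac{\int_{J'}g\,dx}{F(J')}.$$

By (S6), the first difference is at most $C(\sqrt{\Lambda D}+\Lambda D/N)$ in absolute value. By (S5) and regularity,

$$\frac{|\int_Jg\,dx|}{F(J)}\le C\,\frac{\sqrt{\Lambda N\{F(J)+h\}}}{F(J)}\le C\sqrt{\Lambda D}+C\sqrt{\Lambda h/N}\,D,$$

and likewise for $J'$. Since $D\ge N/(2h)$ and $h\ge\Lambda/N$, each of these terms is at most $C\sqrt{\Lambda h/N}\,D$.

*Case 2: $D<N/(2h)$.* Here $F(J)>2h$, so $|J|>h$ and $F(J)\asymp|J|$. Also $\kappa(J)\le D\le N^2/\Lambda$, so (S6) gives $\operatorname{osc}_Ig\le C\sqrt{\Lambda\kappa(I)}$ for $I\subset J$. Bounding the average of $g$ over $J$ by (S5), we get $\sup_J|g|\le C\sqrt{\Lambda D}$. Now (S8) gives

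$$\frac{|\int_Jg\,du|}{F(J)}\le C\Lambda^{3/2}\sqrt{\frac{hD}{F(J)}}\le C\Lambda^{3/2}\sqrt{h/N}\,D.$$

The same holds for $J'$. This proves (S9) and the lemma. ∎

### S.4 Proof of Lemma 4

Use the classes generated by the group boundaries and the points $j/N$. By monotonicity, $\sup|u|$ exceeds the maximum of $|u|$ over class endpoints by at most $1/N$. This holds for $F$ and for its histogram on any finer classes. After renaming $\delta$, and by reflection, it suffices to bound the posterior probability that $u>\delta$ at some class endpoint, where $\delta\le1/2$. Constants in this proof may depend on $\delta$.

Put $Q(x)=x+\delta x(1-x)$, so that $1/2\le Q'\le3/2$. For adjacent intervals $I,I'$, with $I$ on the left,

$$\frac{Q(I)}{|I|}-\frac{Q(I')}{|I'|}=\delta(|I|+|I'|). \tag{S10}$$

**The event.** Let $0<\zeta<\min(\delta/4,\eta/16)$ be a small constant. For a boundary $x$ of $\mathcal P_i$, with left and right groups $A^-,A^+$, define

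$$Z_{ix}=\frac{1\{A_i=A^-\}}{Q(A^-)-4\zeta}-\frac{1\{A_i=A^+\}}{Q(A^+)+4\zeta}.$$

These variables are bounded. By (S10), they have mean at most $-c$ if $\zeta$ is small enough. Hence $\mathbb Ee^{c'Z_{ix}}\le1$ for some $c'>0$.

Boundaries in an interval of length less than $\eta$ belong to different indices $i$, so the corresponding $Z_{ix}$ are independent. By Markov's inequality, a union bound, and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold with probability at least $1-(N+N')^{-6}$:

- the sum of the $Z_{ix}$ over any interval of length less than $\eta$ is at most $C\Lambda$;
- $\big|\beta(I)-N|I|\big|\le M+C\sqrt{N\Lambda}$ for all intervals $I$.

**Choice of two intervals.** Suppose $u>\delta$ at some class endpoint. Let $x^*$ maximize $y=F-Q$ over class endpoints. Then $y(x^*)\ge3\delta/4$, so $F(x^*)$ and $1-x^*$ are both at least $3\delta/4$.

Let $a$ be the last class endpoint with $F(x^*)-F(a)\ge\zeta$. Choose a class endpoint $b\in[x^*+\zeta,x^*+2\zeta]$, which exists because we may assume $1/N\le\zeta$. Put $I=(a,x^*]$ and $I'=(x^*,b]$. By maximality of $y(x^*)$,

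$$F(I)\ge\max\{\zeta,Q(I)\},\qquad F(I')\le Q(I'). \tag{S11}$$

A class endpoint $x\in(a,x^*]$ satisfies $Q(x^*)-Q(x)\le F(x^*)-F(x)<\zeta$. It follows that all class endpoints in $(a,b)$ lie within $2\zeta$ of $x^*$. By monotonicity of $F$ and $Q$, they all satisfy $y(x)\ge y(x^*)-3\zeta$.

**Moving mass.** For $0\le s\le s_0$, where $s_0<\zeta/2$ is a small constant, put

$$F_s=F+s\{F(\cdot\mid I')-F(\cdot\mid I)\}.$$

Condition on $F(I\cup I')$ and on the conditional distributions within $I$, $I'$ and their complement. Under $\mathrm{DP}(\beta)$, the remaining coordinate $F(I)$ has density proportional to $F(I)^{\beta(I)-1}F(I')^{\beta(I')-1}$. The map $F\mapsto F_s$ translates this coordinate. The derivative of this log density in $s$ is

$$\frac{\beta(I')-1}{F_s(I')}-\frac{\beta(I)-1}{F_s(I)}.$$

By (S10) and (S11), it is at least $cN$, provided $s_0$ and $(M+\Lambda)/N$ are small enough.

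For the likelihood, write $F_s(x)=F(x)-s\phi(x)$. The function $\phi$ is unimodal, takes values in $[0,1]$, and vanishes outside $(a,b)$. Each $\mathcal P_i$ has at most one boundary $x$ in $(a,b)$, and there

$$F_s(A^-)\ge Q(A^-)-4\zeta,\qquad F_s(A^+)\le Q(A^+)+4\zeta.$$

So the derivative of the log likelihood is at least $-\sum_{i,x}\phi(x)Z_{ix}$. Integrating over the level sets of $\phi$ shows that this is at least $-C\Lambda$.

Translation by $s_0$ therefore multiplies the conditional posterior density by at least $e^{cN}$. The set of $F$ leading to a given triple $(a,x^*,b)$ thus has posterior probability at most $e^{-cN}$. There are at most $e^{C\Lambda}$ triples, and the lemma follows. ∎

### S.5 Proof of Theorem 5

If $\varepsilon$ exceeds a fixed positive constant, the theorem follows from (S5), $|F(f)|\le1$ and $\sigma(f)\le1$. So assume that $\varepsilon$ is small, and work on the events of Lemmas 3 and 4. On these events all groups have positive $\beta$-mass. The constant $\delta\le\min(\eta/4,1/8)$ in Lemma 4 is chosen below, and the required smallness of $\varepsilon$ depends on it.

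Fix $f$ and its classes. Let $H$ be the least $h\ge\Lambda/N$ for which the histogram $F$ is $h$-regular. Then $H\le\max(\Lambda/N,8U)\le8$. Write $\|\cdot\|_q$ for the posterior $L^q$ norm, put $q_0=2\lceil\Lambda\rceil$, and let $q\in\{q_0,2q_0\}$.

**A moment inequality.** Lemma 2 with $\psi(y)=y^{q-1}$, followed by Hölder's inequality, gives

$$\|Y\|_q\le\sqrt q\,\|\sigma_F\|_q+\|r\|_q. \tag{S12}$$

We always have $|r|\le C(N+N')$ and $|\alpha(v)|\le2M/N$. Since $\Lambda^5/N$ is small, Lemma 4 shows that $\{U>\delta\}$ contributes at most $1/N$ to $\|r\|_q$. On its complement we apply Lemma 3 with $h=H$. Thus

$$\|r\|_q\le C\Big(\sqrt{\varepsilon\|H\|_{q/2}}+\varepsilon+\|U^21_{U\le\delta}\|_q\Big). \tag{S13}$$

Apply these bounds to $1_I$, where $I$ has endpoints in $\{j/N\}$. Using (S5) and $\sigma_F^2(1_I)\le F(I)/N\le2(|I|+H)/N$, we get

$$\|u(I)\|_q\le C\Big(\sqrt{\varepsilon(|I|+\|H\|_{q/2})}+\varepsilon+\|U^21_{U\le\delta}\|_q\Big), \tag{S14}$$

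with $C$ independent of $\delta$. Taking a maximum over these intervals costs a factor $(N+1)^{2/q}\le C$. By monotonicity of $F$, passing to arbitrary intervals costs an additive $2/N$.

**First application.** Take $q=2q_0$. Since $H\le8$, (S14) gives $\|U\|_{2q_0}\le C\sqrt\varepsilon+C\delta\|U\|_{2q_0}$. Choose $\delta$ with $C\delta\le1/2$. Then $\|U^2\|_{q_0}\le C\varepsilon$.

**Second application.** Take $q=q_0$ and set

$$\bar h=\varepsilon+\|H\|_{q_0/2},\qquad Z=\sup_I\frac{|u(I)|}{\sqrt{\varepsilon\max(|I|,\bar h)}}.$$

By (S14), $\|Z\|_{q_0}\le C$. The histogram $F$ is $h$-regular whenever $h\ge16Z^2\varepsilon$ and $h^2\ge16Z^2\varepsilon\bar h$. Therefore

$$H\le\Lambda/N+16Z^2\varepsilon+4Z\sqrt{\varepsilon\bar h}.$$

Taking norms gives $\bar h\le C\varepsilon+C\sqrt{\varepsilon\bar h}$, so $\bar h\le C\varepsilon$. By (S13) and Lemmas 3 and 4, the original $f$ satisfies

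$$\|r\|_{q_0}+\|\sigma_F-\sigma\|_{q_0}\le C\varepsilon. \tag{S15}$$

**Normal approximation.** If $\sigma<\varepsilon$, then (S12) and (S15) bound the Wasserstein distance by $\|Y\|_1+\sigma\le C\varepsilon$.

Otherwise, let $\varphi$ be 1-Lipschitz, with mean $\bar\varphi$ under $\mathcal N(0,\sigma^2)$. Stein's equation

$$\sigma^2\psi'(y)-y\psi(y)=\varphi(y)-\bar\varphi$$

has a continuously differentiable solution with $|\psi|\le2$ and $|\psi'|\le1/\sigma$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, rescaled). Lemma 2 and (S15) give

$$|E_\Pi\varphi(Y)-\bar\varphi|\le\frac{E_\Pi|\sigma_F^2-\sigma^2|}{\sigma}+2E_\Pi|r|\le C\varepsilon+\frac{C\varepsilon^2}\sigma\le C\varepsilon.$$

Neither the events nor the constants depend on $f$. ∎

### S.6 Proof of Theorem 6

**(i)** On the event of Theorem 5, $|\hat F(B)-F^*(B)|\le C\varepsilon$. We always have $|u^*(B)|\le2(N+N')/N$, so the complementary event contributes at most $C/N$ to the $L^2$ norm of this difference. Since $\mathbb Eu^*(B)^2=\sigma^2(B)$, the first claim follows.

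A law within Wasserstein distance $d$ of a normal law with variance $\sigma^2$ is within Kolmogorov distance $C\sqrt{d/\sigma}$ of it. So on the same event, both $\Pi\{F(B)<|B|\}$ and $\Pi\{F(B)\le|B|\}$ are within $C\sqrt{\varepsilon/\sigma}$ of $\Phi(-u^*(B)/\sigma)$. By the Berry–Esseen theorem for (6), the law of this last variable is within Kolmogorov distance $C/(N\sigma)$ of the uniform law. This gives the coverage bound, which is trivial when $\sigma<\varepsilon$.

**(ii)** For $F$ in the neighborhood, (4) gives $\sigma_F^2\le(1+a)\sigma^2$. Part (i), applied with true distribution $F$ and constant $\eta/2$, gives the upper bound.

For the lower bound, take $dF_s=(1+sNv_0/2)\,dF_0$ with $|s|\le a$. Then $F_s(B)=|B|+sN\sigma^2/2$, and the Fisher information for $s$ is at most $N^2\sigma^2/\{4(1-a)\}$. Use the van Trees inequality (Gill and Levit, 1995) with the squared-cosine prior on $[-a,a]$, whose information is $\pi^2/a^2$. The Bayes risk is at least

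$$\frac{\sigma^2}{(1-a)^{-1}+4\pi^2/(aN\sigma)^2}=\{1-o(1)\}\sigma^2.$$

**(iii)** On the event used in Theorem 5, $\max_j|\hat\theta_j-\theta_j|\le C\sqrt\varepsilon\le\eta/2$. Taylor expansion then gives

$$\sqrt{2L(\hat{\boldsymbol\theta},\boldsymbol\theta)}=\Big(\sum_j\frac{u^*(B_j)^2}{\theta_j}\Big)^{1/2}+O(\varepsilon).$$

Conditioning on the unobserved ages shows that $\hat\theta_j\ge\alpha(B_j)/(M+N+N')$ for all data. Hence $L\le C\Lambda$, and the complementary event again contributes at most $C/N$ in $L^2$. The triangle inequality proves the risk formula. With $N'=0$, the same formula applies to $\tilde{\boldsymbol\theta}$, and the sum in it equals $(k-1)/N$.

Let $P_i$ denote conditional expectation given $\mathcal P_i$ under $F_0$. For $0\le x\le N'$,

$$\frac1{N+x}\le\frac1N-\frac{x}{N(N+N')}.$$

Applying this to the spectrum of $\sum_iP_i$ gives

$$\sigma^2(B_j)\le\frac{\theta_j(1-\theta_j)}N-\frac{\sum_i\|P_i(1_{B_j}-\theta_j)\|^2}{N(N+N')}.$$

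Let $B_1$ be the leftmost interval. For any boundary $x$, the covariance of $1_{B_1}$ and $1_{(0,x]}$ is at least $\eta^2$. So for $j=1$ each squared norm is at least $\eta^4$. The risk difference is therefore at most

$$-\frac{cN'}{N(N+N')}+\frac{C\varepsilon}{\sqrt N}+C\varepsilon^2,$$

which is negative under the stated condition. ∎

### S.7 Proof of Lemma 7

For $s<\ell(t)$, the tent of height one and half-width $s$ centered at $t$ has energy at most

$$2N/s+C\kappa([t-s,t+s])\le CN/s.$$

By (2), this gives the lower bound.

If $\ell(t)=\min(t,1-t)$, the upper bound follows from (5). Otherwise take $s$ slightly larger than $\ell(t)$, so that $\kappa([t-s,t+s])>N/s$. Cauchy–Schwarz within each partition gives $\int V^2d\kappa\le\mathcal E(V)/\eta$. For $|x-t|\le s$, we also have

$$V(t)^2\le2V(x)^2+2s\,\mathcal E(V)/N.$$

Averaging over the boundaries $x$ in this range gives $V(t)^2\le Cs\,\mathcal E(V)/N$. Now use (2). ∎

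### S.8 Proof of Theorem 8

Parts (i) and (iii) follow from Theorem 6(i), because (5) and (7), respectively, give $\sigma/\varepsilon\to\infty$.

**(ii)** Give every partition the single boundary $a=1/2-d$, where $d\sqrt{N'}\to\infty$ and $d\le1/N$. The posterior of $F(a)$ is a beta law concentrated within $O_P(N'^{-1/2})$ of $a$.

The ratio $F((a,1/2])/F((a,1])$ keeps its law under $\mathrm{DP}(\beta)$. When no exact age lies in $(a,1/2]$, its mean is $O_P(d/N)$. On that event, which has probability $(1-d)^N$, the posterior of $F(1/2)$ concentrates within $o_P(d)$ of $1/2-d$.

Choosing $d=o(1/N)$ makes the coverage tend to zero. Choosing $d=1/N$ gives $\ell(1/2)=1/N$, so $\sigma\asymp1/N$ by Lemma 7. With probability at least $e^{-1}-o(1)$, the posterior is then concentrated on a scale $o(\sigma)$. Its distance from every normal law of variance $\sigma^2$ is therefore at least $c/N$.

**(iv)** With probability tending to one, $X_{(1)}<1/4$ and $X_{(N)}>3/4$. Since $\alpha=0$, the function $F$ takes a constant value $x_j$ on each gap $G_j=[X_{(j)},X_{(j+1)})$. The posterior density on $0<x_1<\dots<x_{N-1}<1$ is proportional to

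$$\prod_jx_j^{a_j}(1-x_j)^{b_j},\qquad a_j+b_j=\kappa(G_j).$$

Marginals of log-concave functions are log-concave. So the marginal density of $x_j$ is $e^{-\kappa(G_j)x_j^2/2}$ times a log-concave function. Such a density has variance at most $1/\kappa(G_j)$ (Brascamp and Lieb, 1976). By Chebyshev's inequality, the credible interval for $x_j$ has length at most $C_\gamma\kappa(G_j)^{-1/2}$.

Let $d_j=|G_j\cap[1/4,3/4]|$, so that $\kappa(G_j)\ge2N'd_j-2$. The same credible interval is reported for every $t\in G_j$, while the true value is $F_0(t)=t$. The covered ages in $G_j\cap[1/4,3/4]$ therefore have measure at most

$$\min\{d_j,\;C_\gamma\kappa(G_j)^{-1/2}\}\le C'_\gamma N'^{-1/3}.$$

Summing over gaps bounds the total covered measure by $C'_\gamma NN'^{-1/3}$, which tends to zero. ∎
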